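\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\cache}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\prof}{\mathcal{P}}
\newcommand{\Km}{K_{\max}}
\newcommand{\Mm}{M_{\max}}
\newcommand{\rhoR}{\rho_{\mathrm{R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Proactive Caching with Markov Inputs: \#P-Hardness and a Polynomial-Time Approximation Scheme for the Energy Saving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless network can save energy by pushing short-lived contents into a user's finite cache while the channel is good. Somuyiwa, Gy\"orgy and G\"und\"uz showed that the optimal policy for this problem is a threshold rule on an exponentially large state space, and proposed learning heuristics without performance guarantees. We prove that computing the optimal energy, or a single optimal threshold, is \#P-hard, even for independent and identically distributed (i.i.d.) inputs with equal lifetimes. In contrast, for every fixed $\varepsilon>0$, we construct in polynomial time a policy that achieves a fraction $1-\varepsilon$ of the optimal energy saving over reactive delivery. This holds for equal-size contents, linear download costs and any cache capacity, whenever the channel, the contents and the user accesses are driven by a known, observed, finite Markov chain. The policy distributes the contents at random among small sub-caches and controls each one separately. We determine the worst-case loss caused by this partitioning exactly. For i.i.d.\ inputs with bounded costs, the same long-term guarantee is achieved without knowing the statistics.
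\end{abstract}

\begin{IEEEkeywords}
Proactive content caching, Markov decision process, approximation scheme, computational complexity, loss systems.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

The energy needed to deliver a content over a wireless link varies widely with the state of the channel. A device with a cache can exploit this by downloading contents before they are requested. In a social network feed, however, contents soon lose their relevance, and the user opens the application at unpredictable times. An early download may therefore be wasted, and it occupies space that a later content could use.

Somuyiwa, Gy\"orgy and G\"und\"uz \cite{SGG18,SGG17} formulated this trade-off as a Markov decision process. They proved that an optimal policy exchanges the shortest-lived cached contents for the longest-lived uncached ones whenever the channel cost is below certain thresholds. These thresholds are indexed by a state space of exponential size. The authors therefore regarded them as intractable, and trained two parametric families by policy gradient: \emph{longest lifetime in--shortest lifetime out} (LISO), with one threshold per pair of lifetimes, and a linear function approximation. Both perform well in simulations. Two questions remain. Is the problem really intractable? And can an efficient policy be \emph{guaranteed} to come close to the optimum? We know of no earlier hardness result or approximation scheme for this model.

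Work on related wireless models gives asymptotic optimality for long prediction windows \cite{Mupp}, or uses approximate dynamic programming and learning \cite{Lv,Sadeghi}. For paging with Markov requests and a constant download cost, a polynomial-time policy within a factor of two of the best online policy is known \cite{LPR,PV}. Markov task systems can be solved almost optimally in time polynomial in the number of configurations \cite{CT}, but that number is exponential for a cache. General simulation-based planners \cite{CCG,ZJ} avoid the dependence on the state space. Their errors are additive, on the scale of the largest cost per slot, which can far exceed the saving available here. Finally, one can impose the capacity constraint only on average, as is done for reusable resources \cite{LR,FNS}. Because all contents share one channel, this relaxation can overestimate the saving by an arbitrary factor (Remark~\ref{rem:relax}). Conditioning on the history of the shared signal \cite{BZ} tightens it, at a cost exponential in the horizon.

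In this paper we answer both questions. Our policy splits the cache into sub-caches of constant size and assigns each new content to one of them at random. Each sub-cache has a polynomial-size dynamic program, in which the channel is modeled exactly. To bound the loss, we show that a sub-cache could copy each download of the optimal policy for the \emph{whole} cache with one fixed probability. The optimal policy is used only in the analysis: by the Markov property, the sub-cache's own dynamic program does at least as well as copying.

Several ingredients have precedents. Hashing into small sets is the principle of set-associative caches \cite{Bender}, and subsampling a large population is used in mean-field control \cite{AQ}. The copying rule is the single-site resampling of a truncated product distribution, familiar from the Engset and Erlang loss models \cite{Kelly}. As a rounding device it is an online contention resolution scheme \cite{Alaei,FNS}, of the stationary kind studied in \cite{ANN}. We apply it to the sample path of an unknown optimal policy, rather than to the solution of a relaxation. Counting reductions of knapsack type are known for other stochastic programs \cite{DS,Halman}. Here the reduction has to work with time-invariant statistics and a single lifetime.

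Our results are as follows.
\begin{itemize}
\item Computing the optimal average energy is \#P-hard, and so is computing the optimal threshold for an empty cache and a single available content. This holds for i.i.d.\ inputs with equal lifetimes (Theorem~\ref{thm:hard}).

\item For arbitrary inputs, random partitioning into sub-caches of size $k$ retains an explicit fraction, at least $1-1/\sqrt{k}$, of the optimal saving (Theorem~\ref{thm:partition}). The explicit fraction is best possible for every cache size and every partition, already for i.i.d.\ inputs (Theorem~\ref{thm:tight}).

\item Our main result is a polynomial-time approximation scheme for the optimal saving under Markov-modulated inputs (Theorem~\ref{thm:ptas}). The number of operations needed to construct the policy is bounded independently of the cache size. If the ratio of the mean to the smallest channel cost is bounded, this is also an approximation scheme for the energy itself (Corollary~\ref{cor:energy}).

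\item For i.i.d.\ inputs, running a suitable LISO rule separately in each cache location achieves at least half of the optimal saving (Corollary~\ref{cor:liso}). If the costs are also bounded, the approximation scheme can be learned online, with an additional loss of order $\sqrt n$ in $n$ slots (Theorem~\ref{thm:learn}).
\end{itemize}

\section{System Model}
\label{sec:model}

We use the model of \cite{SGG18}. Contents have equal size, the cache has $B$ locations, and the system is initially empty. In slot $t=1,2,\ldots$, a number $M_t\le\Mm$ of contents is generated. A content generated with lifetime $K\le\Km$ is \emph{relevant} in slots $t,\ldots,t+K-1$, unless it is consumed earlier. The cache manager observes the new lifetimes, the access indicator $U_t\in\{0,1\}$, and the energy $C_t\ge0$ needed to download one content.

If $U_t=1$, all relevant contents outside the cache are downloaded, and all relevant contents are consumed and leave the system. If $U_t=0$, the manager may discard cached contents and download $b_t\le B$ relevant contents into the cache, subject to its capacity. We set $b_t=0$ when $U_t=1$. Policies are causal and may be randomized.

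Let $\cache_t$ be the set of relevant contents in the cache at the start of slot $t$. The \emph{reactive} policy never uses the cache. Relative to it, the expected energy \emph{saving} of a policy $\pi$ over $n$ slots is
\begin{equation}
G_n(\pi)=\E\Big[\sum_{t=1}^n C_t\big(U_t|\cache_t|-b_t\big)\Big],
\qquad G_n^*=\sup_\pi G_n(\pi)\ge0 .
\label{eq:saving}
\end{equation}
The sum in \eqref{eq:saving} splits over the proactive downloads. The \emph{gain} of a download made in slot $t$ is $C_{t'}-C_t$ if the downloaded copy is consumed from the cache in a slot $t'\le n$, and $-C_t$ otherwise.

The accesses, costs and contents form the \emph{input}, which the policy does not influence. We consider three nested input models.

\subsubsection{General Inputs}
The input has an arbitrary joint law with $\E[C_t]<\infty$ for all $t$.

\subsubsection{Markov-Modulated Inputs}
The manager observes a Markov chain $X_0,X_1,\ldots$ on a finite set $\X$, and $U_t=U(X_t)$. Given everything before slot $t$, the law of $X_t$ depends only on $X_{t-1}$. Given also $X_t$, the variables $C_t$, $M_t$ and the identically distributed new lifetimes are independent, with laws that depend only on $X_t$. We write $\mu=\max_x\E[C_t\mid X_t=x]<\infty$. This covers both access models of \cite{SGG18}, by taking $X_t$ to be $U_t$ or the time since the last access. It also covers finite-state memory in the channel and the content generator, as in \cite[Sec.~VII-C]{SGG18}.

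Let $\rho^\pi$ be the limit superior of the expected energy per slot under $\pi$, let $\rho^*=\inf_\pi\rho^\pi$, and let $\rhoR$ be the value for the reactive policy. The reactive system is described by a finite Markov chain, so its average energy converges, and
\begin{equation}
\rhoR-\rho^\pi=\liminf_{n\to\infty}G_n(\pi)/n .
\label{eq:rate}
\end{equation}

\subsubsection{I.I.D. Inputs}
Here $X_t=U_t$ is i.i.d.\ with $\Prob[U_t=1]=p_a\in(0,1)$, and the other laws do not depend on $X_t$. This is the independent reference model, for which the algorithms of \cite{SGG18} were designed.

\smallskip
The transition matrix and the laws of $M_t$ and $K$ are given as tables. We count arithmetic operations, and we count an evaluation of $\Prob[C_t\le c\mid X_t=x]$ or $\E[C_t\ind{C_t\le c}\mid X_t=x]$ as one operation. If the data are rational and the channel laws are finite tables, the construction in Section~\ref{sec:schemes} is also polynomial in the bit model.

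\section{Optimal Solution}
\label{sec:optimal}

We first put the exchange structure found in \cite{SGG18} into a sample-path form that holds for general inputs. We then show that this structure does not make the problem tractable.

\subsection{Canonical policies}

The \emph{profile} of a set of contents is the vector whose $\ell$th entry, $1\le\ell\le\Km$, counts those with remaining lifetime at least $\ell$. We write $\wedge$ for the entrywise minimum, and scalars act entrywise. For a cache of capacity $k$, let $y$ be the profile of the cached contents. Let $z$ be the profile of all relevant contents, cached or not, truncated at $k$. Both lie in the set $\prof_k$ of nonincreasing vectors with entries in $\{0,\ldots,k\}$, and
\begin{equation}
|\prof_k|=\binom{\Km+k}{k}\le(\Km+1)^k .
\label{eq:count}
\end{equation}
Let $(\sigma y)(\ell)=y(\ell+1)$, with $y(\Km+1)=0$. An access resets $(z,y)$ to $(0,0)$. From the end of one slot to the decision in the next, $(z,y)$ becomes $(k\wedge(\sigma z+A),\sigma y)$, where $A\in\prof_k$ is the truncated profile of the new contents. In particular, $z$ does not depend on the policy.

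\begin{definition}
Let $l$ be the shortest remaining lifetime in the cache, where an empty location counts as $0$. Let $L$ be the longest remaining lifetime outside the cache, or $0$ if there is none. A \emph{swap attempt} downloads a content with lifetime $L$ into a location with lifetime $l$ if $L>l$, and does nothing otherwise. A policy is \emph{canonical} if its only actions in slots without access are swap attempts.
\end{definition}

\begin{lemma}
\label{lem:canon}
For general inputs and any capacity $k$:
\begin{enumerate}
\item[(i)] $b$ swap attempts turn $y$ into $z\wedge(y+b)$;
\item[(ii)] a canonical policy never proactively downloads the same content twice;
\item[(iii)] for every policy there is a canonical policy, using the same information, whose realized saving up to every slot is at least as large.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $y(\ell)<z(\ell)$ exactly when $y(\ell)<k$ and some uncached content has lifetime at least $\ell$, that is, when $l<\ell\le L$. These are the entries that one attempt increases by one. This proves (i).

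After a content is swapped out, every location holds a content that expires no earlier. Later swaps preserve this until the content expires or is consumed, so it is never swapped in again. This proves (ii).

Any action with $b$ downloads results in a profile that is at most $z\wedge(y+b)$. Simulate the given policy, and make $b_t$ attempts whenever it makes $b_t$ downloads. All the updates of $y$ are monotone, so by induction the canonical profile dominates the simulated one. The canonical policy thus has at least as many cached contents at every access, and no more proactive downloads in any slot. This proves (iii).
\end{proof}

\subsection{Complexity of the optimal policy}

For i.i.d.\ inputs, the accesses divide time into \emph{cycles}. Each cycle starts with an empty system, and its length does not depend on the policy. Maximizing the expected saving in a cycle is a discounted problem with discount factor $1-p_a$ and finitely many states $(z,y)$, so it has a stationary optimal policy. Let $v_{\mathrm{cyc}}$ be its value from the empty system. Summing over the cycles that start in the first $n$ slots gives $G_n^*\le(1+(n-1)p_a)v_{\mathrm{cyc}}$. By the renewal-reward theorem, repeating the optimal cycle policy saves $p_av_{\mathrm{cyc}}$ per slot. Hence
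\begin{equation}
\rho^*=\rhoR-p_a v_{\mathrm{cyc}} .
\label{eq:cycle}
\end{equation}

The optimal thresholds of \cite{SGG18} are the channel costs at which the optimal action in this problem changes. Let $\theta^*$ be the threshold in the simplest state, where the cache is empty and the only relevant content has just been generated.

\begin{theorem}
\label{thm:hard}
Given an instance with rational data and an integer $j$ in unary, computing $\rho^*$ to within $2^{-j}$ is \#P-hard under polynomial-time Turing reductions. The same holds for computing $\theta^*$, and for finding an optimal action at a given state and channel cost. This is true even for i.i.d.\ inputs with $p_a=1/2$, a deterministic lifetime and $B=\Mm$, and with a channel cost that either takes three values or has a piecewise constant density.
\end{theorem}

The proof is given in Appendix~\ref{app:hard}. Its idea is that a download may block part of a future batch of contents. The probability of this is a weighted sum over the future occupancies of the cache, and the law of the batch size can make this sum encode a subset-sum instance.

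\section{Low-Complexity Caching Schemes via Partitioning}
\label{sec:schemes}

\subsection{Partitioned policies}

\begin{definition}
Let $B=k_1+\cdots+k_m$ with positive integers $k_j$, and let $q_j=k_j/B$. Each new content receives the \emph{label} $j$ with probability $q_j$, independently of everything else. A policy is \emph{partitioned} if, for each $j$, it never caches more than $k_j$ contents with label $j$. These contents form \emph{sub-cache} $j$.
\end{definition}

For a binomial random variable $Y$ with parameters $B$ and $k/B$, define
\begin{equation}
\gamma(B,k)=\frac{\E[Y\mid Y\le k]}{k},
\qquad
\gamma=\sum_{j=1}^m q_j\,\gamma(B,k_j).
\label{eq:gamma}
\end{equation}
The first quantity is the utilization of an Engset loss system with $B$ sources and $k$ servers.

\begin{lemma}
\label{lem:gamma}
We have $\gamma(B,1)=B/(2B-1)$ and $\gamma(B,k)\ge1-\sqrt{1/k-1/B}$.
\end{lemma}

\begin{proof}
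Let $q=k/B$, and let $\tilde Y$ have the law of $Y$ given $Y\le k$, with probabilities $f_i$. Then $(i+1)(1-q)f_{i+1}=(B-i)qf_i$ for $0\le i<k$. Multiplying by $k-i$ and summing gives
\[
(1-q)\,\E[\tilde Y(k-\tilde Y+1)]=q\,\E[(B-\tilde Y)(k-\tilde Y)].
\]
Since $qB=k$, this rearranges to $\E[(k-\tilde Y)^2]=(1-q)\E[\tilde Y]$. Hence $\E[k-\tilde Y]\le\sqrt{(1-q)k}$, which is the stated inequality. For $k=1$, the identity reads $1-\gamma(B,1)=(1-1/B)\gamma(B,1)$.
\end{proof}

The next lemma is the key step. Gains can be negative, and the optimal saving can be a small difference between large terms. It is therefore not enough to copy most downloads of a good policy. We copy each of them with exactly the same probability, whatever its eventual outcome.

\begin{lemma}
\label{lem:copy}
Consider general inputs and a canonical policy $\pi$ for the whole cache that ignores the labels. There is a partitioned policy with the following properties. It downloads a content only when $\pi$ does, and keeps it exactly as long as $\pi$ does. Conditioned on the entire input and trajectory of $\pi$, each proactive download of $\pi$ is copied into sub-cache $j$ with probability $q_j\gamma(B,k_j)$.
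\end{lemma}

\begin{proof}
Fix $j$, and write $k=k_j$ and $q=q_j$. The sub-cache simulates $\pi$ and maintains a set $\res\subseteq\{1,\ldots,B\}$ of \emph{reserved} locations of the simulated cache. Initially, $\res$ is drawn independently of everything else from the distribution
\[
\nu(\res)\propto q^{|\res|}(1-q)^{B-|\res|}\,\ind{|\res|\le k}.
\]
The downloads of $\pi$ are processed in order. When $\pi$ writes a content into location $i$, the sub-cache acts as follows.
\begin{enumerate}
\item It removes $i$ from $\res$, if present.
\item If the content has label $j$ and now $|\res|<k$, it inserts $i$ into $\res$ and downloads the content.
\end{enumerate}
A content leaves the sub-cache when it leaves the simulated cache. Expirations and accesses do not change $\res$. The contents of the sub-cache occupy distinct reserved locations, so there are at most $k$ of them.

Now condition on the input and the trajectory of $\pi$. The sequence of written locations is then fixed. By Lemma~\ref{lem:canon}(ii) the written contents are distinct, so each update uses a label that is independent of the current set $\res$.

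Under $\nu$, the conditional probability that $i\in\res$, given $\res\setminus\{i\}$, is $q$ if $|\res\setminus\{i\}|<k$, and $0$ otherwise. The two steps resample the membership of $i$ from exactly this conditional law. Hence $\res$ has law $\nu$ after every update. The download is copied if and only if $i\in\res$ after its update. By symmetry, this has probability $\E_\nu|\res|/B=q\gamma(B,k)$.
\end{proof}

\begin{theorem}
\label{thm:partition}
For general inputs and every policy $\pi$, there is a partitioned policy $\pi'$ with $G_n(\pi')\ge\gamma\,G_n(\pi)$ for all $n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:canon}(iii) we may take $\pi$ to be canonical. Let $\pi'$ be the policy of Lemma~\ref{lem:copy}. A copied download has the same gain as the original, and this gain is determined by the input and the trajectory of $\pi$. Taking conditional expectations and summing over downloads and sub-caches gives $G_n(\pi')=\gamma\,G_n(\pi)$.
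\end{proof}

\begin{remark}
\label{rem:relax}
The sample path of $\pi$ cannot be replaced by a solution that meets the capacity constraint only on average. Suppose that $dB$ contents of lifetime $2$ arrive in every slot, and that $C_t=0$ with probability $1/d$ and $C_t=1$ otherwise. Caching pays only when $C_t=0$. The real cache can then take $B$ contents, while the relaxed one takes $dB$. The relaxation overestimates the saving by a factor $d$, for every $B$.
\end{remark}

\subsection{The approximation scheme}

We now assume Markov-modulated inputs. Fix a partition and an integer $T\ge1$, and let $H=T+\Km$. Draw $\tau$ uniformly from $\{0,\ldots,H-1\}$, and divide the time after slot $\tau$ into \emph{frames} of $H$ slots. A content is \emph{eligible} if it is generated in the first $T$ slots of a frame. All other contents are delivered reactively. Eligible contents expire within their frame, so each sub-cache faces a separate finite-horizon problem in each frame.

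Consider a sub-cache of size $k$, and let $(z,y)$ refer to the eligible contents with its label. Set $W_H=0$, and for $h=H,\ldots,1$ define
\begin{align}
V_h(x,z,y,c)&=
\begin{cases}
c\,y(1)+W_h(x,0,0), & U(x)=1,\\
\displaystyle\max_{0\le b\le k}\big\{W_h\big(x,z,z\wedge(y+b)\big)-bc\big\}, & U(x)=0,
\end{cases}
\label{eq:V}\\
W_{h-1}(x,z,y)&=\E\Big[V_h\big(X_1,\,k\wedge(\sigma z+\ind{h\le T}A),\,\sigma y,\,C_1\big)\,\Big|\,X_0=x\Big].
\label{eq:W}
\end{align}
Here $A$ is the truncated profile of the contents of slot $1$ that carry the label of the sub-cache. Let $\hat\pi$ be the policy in which, in slot $h$ of a frame, each sub-cache makes $b$ swap attempts, where $b$ is the smallest maximizer in \eqref{eq:V}. The maximum is over $k+1$ affine functions of $c$, so this is a threshold rule.

By Lemma~\ref{lem:canon} and backward induction, $W_0(x,0,0)$ is the largest expected saving of the sub-cache in a frame preceded by the state $x$, and $\hat\pi$ attains it. The upper bound also holds for policies that see the other contents, the other labels and the entire past, and that use independent randomization. Indeed, given all this information up to slot $t$, the law of $X_{t+1}$, $C_{t+1}$ and the next profile $A$ still depends only on $X_t$, so the same induction applies.

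Let $W^{(j)}_h$ be the functions belonging to sub-cache $j$, and put
\[
w(x)=\sum_{j=1}^m W_0^{(j)}(x,0,0),\qquad \Sigma_n=\sum_{s=0}^{n-1}\E[w(X_s)].
\]

\begin{lemma}
\label{lem:sandwich}
For Markov-modulated inputs and every $n$,
\[
G_n(\hat\pi)\ge\frac{\Sigma_n}{H}-BH\mu,
\qquad
G_n^*\le\frac{\Sigma_n}{\gamma T}+BH\mu .
\]
\end{lemma}

\begin{proof}
For each $s\ge0$, a frame starts in slot $s+1$ with probability $1/H$, independently of the input. The frames that start by slot $n$ therefore save $\Sigma_n/H$ in expectation. At most $BH\mu$ of this accrues after slot $n$. This proves the first inequality.

For the second, let $\pi$ be canonical. Let $g_t$ be the expected total gain, within the horizon $n$, of its downloads of contents generated in slot $t$. Thus $G_n(\pi)=\sum_tg_t$, and $g_t=0$ for $t>n$.

Fix $s$ and $j$. Take the copying policy of Lemma~\ref{lem:copy}, let it actually download only the contents generated in slots $s+1,\ldots,s+T$, and let it keep its cache empty after slot $n$. The reserved set is still updated at every download of $\pi$. This is a feasible policy for sub-cache $j$ in a frame starting in slot $s+1$. Hence
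\[
q_j\gamma(B,k_j)\sum_{t=s+1}^{s+T}g_t\le\E\big[W_0^{(j)}(X_s,0,0)\big].
\]
Summing over $j$ and over $s=0,\ldots,n-1$ gives $\gamma\sum_t\min\{t,T\}\,g_t\le\Sigma_n$. Contents generated before slot $T$ can be consumed only in the first $H$ slots, so $\sum_{t<T}\max\{g_t,0\}\le BH\mu$. It follows that $G_n(\pi)\le\Sigma_n/(\gamma T)+BH\mu$. Lemma~\ref{lem:canon}(iii) extends the bound to all policies.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:ptas}
For Markov-modulated inputs, any capacity $B$ and any $\varepsilon\in(0,1)$, one can construct, in
\[
|\X|^2\,\Mm\,(\Km+1)^{O(1/\varepsilon^2)}
\]
operations, a policy $\hat\pi$ such that $G_n(\hat\pi)\ge(1-\varepsilon)G_n^*-O(B\Km\mu/\varepsilon)$ for all $n$. In particular,
\begin{equation}
\rhoR-\rho^{\hat\pi}\ge(1-\varepsilon)(\rhoR-\rho^*).
\label{eq:main}
\end{equation}
The implied constants are absolute. Running $\hat\pi$ takes a number of operations per slot that is polynomial in $B$, $\Km$ and $\Mm$.
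\end{theorem}

\begin{proof}
Let $k_0=\lceil4/\varepsilon^2\rceil$ and $T=\lceil2\Km/\varepsilon\rceil$. If $B<2k_0$, use a single sub-cache, so that $\gamma=1$. Otherwise use $\lfloor B/k_0\rfloor$ sub-caches of size $k_0$, and add the remaining locations to the last one. Then $\gamma\ge1-\varepsilon/2$ by Lemma~\ref{lem:gamma}. Also $T/H\ge1-\varepsilon/2$. Lemma~\ref{lem:sandwich} gives
\[
G_n(\hat\pi)\ge\frac{\gamma T}{H}\,G_n^*-2BH\mu\ge(1-\varepsilon)G_n^*-2BH\mu,
\]
and \eqref{eq:main} follows from \eqref{eq:rate}.

There are at most two distinct sizes $k$, both less than $2k_0$, so at most two dynamic programs are needed. For each $x$, the law of $A$ is obtained by adding one content at a time and truncating at $k$. This takes $O(\Mm\Km^2|\prof_k|)$ operations. For each $(h,x,z,y)$, the function \eqref{eq:V} has at most $k+1$ affine pieces in $c$. Its breakpoints and its expectation over the channel take $O(k^2\Km)$ operations. The remaining expectation in \eqref{eq:W} has at most $|\X||\prof_k|$ terms. There are at most $H|\X||\prof_k|^2$ tuples $(h,x,z,y)$, so \eqref{eq:count} gives the stated count.

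With rational data and finite channel tables, each backward step multiplies a common denominator by a fixed integer of polynomial length. All numbers therefore have polynomial length. At run time, each sub-cache only updates its contents and profiles and looks up its thresholds.
\end{proof}

\begin{corollary}
\label{cor:energy}
Suppose, in addition, that $C_t\ge\mu/\Lambda$ almost surely, for some $\Lambda\ge1$. Then a policy with $\rho^{\hat\pi}\le(1+\varepsilon)\rho^*$ can be constructed in $|\X|^2\Mm(\Km+1)^{O(\Lambda^2/\varepsilon^2)}$ operations.
\end{corollary}

\begin{proof}
Every consumed content costs any policy at least $\mu/\Lambda$, and costs the reactive policy at most $\mu$ in expectation. Hence $\rhoR\le\Lambda\rho^*$. Apply \eqref{eq:main} with $\varepsilon/\Lambda$ in place of $\varepsilon$.
\end{proof}

The finest partition gives a guarantee for a rule as simple as LISO.

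\begin{corollary}
\label{cor:liso}
For i.i.d.\ inputs there is a table of thresholds $\theta(l,L)$, $0\le l<L\le\Km$, with the following property. Assign each content to a uniformly random location. In a slot without access, let each location replace its content, of lifetime $l$, by the longest-lived content assigned to it, of lifetime $L>l$, if $C_t<\theta(l,L)$. This policy saves at least $\frac{B}{2B-1}(\rhoR-\rho^*)$ per slot in the long run.
\end{corollary}

\begin{proof}
A single location sees i.i.d.\ inputs, and its state $(z,y)$ is determined by $(l,L)$. The stationary optimal policy of its cycle problem therefore has the stated form. By the argument leading to \eqref{eq:cycle}, no policy for that location has a larger long-term saving. This includes the copying policy, whose extra information is independent of future inputs. Sum over the locations, and apply Theorem~\ref{thm:partition} and Lemma~\ref{lem:gamma}.
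\end{proof}

\section{Learning the Policy}
\label{sec:learning}

The input is observed whatever the manager does, so no exploration is needed. It suffices to replace the expectation in \eqref{eq:W} by an empirical average.

\begin{theorem}
\label{thm:learn}
For i.i.d.\ inputs with $C_t\le C_{\max}$, there is a policy $\tilde\pi$, depending only on $B$, $\Km$ and $\varepsilon\in(0,1)$, such that for all $n$,
\[
G_n(\tilde\pi)\ge(1-\varepsilon)G_n^*-O\Big(BC_{\max}\Km^2\,\varepsilon^{-3}\sqrt{n\log(\Km+1)}\Big).
\]
For fixed $\varepsilon$, its amortized work per slot is polynomial in $B$, $\Km$ and $\Mm$.
\end{theorem}

\begin{proof}
Use the partition and frames of Theorem~\ref{thm:ptas}. For a frame starting in slot $s+1\ge2$, let $N$ be the largest power of two not exceeding $s$. Each sub-cache solves \eqref{eq:V}--\eqref{eq:W} with the empirical law of its first $N$ observed triples $(U_t,C_t,A)$, and acts according to the resulting functions $\widetilde W_h$. A frame starting in slot $1$ is served reactively. The tables are recomputed only when $N$ doubles, with work linear in $N$, which gives the amortized bound.

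For i.i.d.\ inputs, $W_h$ does not depend on $x$. Consider the random variable inside the expectation in \eqref{eq:W}, formed with the true $W_h$. It lies in $[0,kHC_{\max}]$. Let $e_h$ be the largest absolute difference, over $(z,y)$, between its empirical and true means. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\E[e_h]\le kHC_{\max}\sqrt{\frac{\ln(2|\prof_k|^2)}{2N}} .
\]
The map from $W_h$ to $V_h$ is nonexpansive in the supremum norm. Hence $\|\widetilde W_h-W_h\|_\infty\le e:=\sum_{i=1}^He_i$ for all $h$. Each action is thus within $2e$ of the true maximum in \eqref{eq:V}.

The frame is independent of the samples, and $2N>s$. The sub-cache therefore loses at most
\[
2H\,\E[e]\le 2kH^3C_{\max}\sqrt{\ln(2|\prof_k|^2)/s}
\]
in this frame, compared with $\hat\pi$. Sum over the sub-caches, and over $1\le s<n$ with weight $1/H$. Since $H=O(\Km/\varepsilon)$ and $\ln|\prof_k|=O(\varepsilon^{-2}\log(\Km+1))$, this gives the stated error term. The first frame and the boundary terms of Lemma~\ref{lem:sandwich} contribute only $O(BHC_{\max})$.
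\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Lower bound on the optimal energy}

The two lower bounds in \cite{SGG18} give the manager an unlimited cache or advance knowledge of the access times. For Markov-modulated inputs, Lemma~\ref{lem:sandwich} gives a bound whose accuracy is guaranteed. The limit $\bar w=\lim_n\Sigma_n/n$ exists because $\X$ is finite, and
\[
\rhoR-\frac{\bar w}{\gamma T}\le\rho^*\le\rhoR-\frac{\bar w}{H}.
\]
With the parameters of Theorem~\ref{thm:ptas}, the two resulting estimates of the optimal saving are within a factor $1-\varepsilon$ of each other.

\subsection{Lower bound on the loss from partitioning}

The factor in Theorem~\ref{thm:partition} cannot be improved, even if the sub-caches share all their information.

\begin{theorem}
\label{thm:tight}
Fix $B$, a partition of it, and $\eta>0$. There are i.i.d.\ inputs with a bounded, continuously distributed channel cost such that $\rho^*<\rhoR$ and every partitioned policy $\pi$ satisfies
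\[
\rhoR-\rho^\pi\le(\gamma+\eta)(\rhoR-\rho^*).
\]
\end{theorem}

\begin{proof}
Let one content of lifetime $B+1$ be generated in each slot, and let $p_a=p$ be small. Put $c=B-1/2$. Choose a channel law with $C_t\ge c$, $\E[C_t]=1/p$ and $\Prob[C_t\le c+p]\ge1-p$. A mixture of two uniform laws has these properties.

The unpartitioned cache can download each new content whenever $U_t=0$ and $C_t\le c+p$, and keep it through the next $B$ opportunities for access. Its saving per slot is
\[
(1-p)\,\E\Big[\Big(\frac{1-(1-p)^B}{p}-C_t\Big)\ind{C_t\le c+p}\Big],
\]
which tends to $1/2$ as $p\to0$. It remains to show that a partitioned policy saves at most $\gamma/2$ per slot.

The variable $C_tU_t$ has mean $1$ and is independent of $\cache_t$. We may therefore replace it by $1$ in \eqref{eq:saving}. A download then contributes the number of slots $t\le n$ in which its copy belongs to $\cache_t$, minus its cost. Call the download \emph{full} if this number is $B$. A full download is made in the slot of generation and contributes at most $1/2$. Every other download contributes a negative amount.

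Fix a sub-cache $j$ of size $k$, and let $F(t)$ count its full downloads in slots $1,\ldots,t$. Full downloads made in $B$ consecutive slots are all in the cache at the start of the next slot, so there are at most $k$ of them.

For comparison, run the two-step update of Lemma~\ref{lem:copy}, writing the content of every slot into the locations in cyclic order, regardless of the accesses and the channel. Let $J(t)$ count the insertions into $\res$ up to slot $t$. As in that lemma, $\E[J(n)]=nq_j\gamma(B,k)$.

We claim that $F(t)\le J(t)+k$ for all $t$. This is clear for $t\le B$. For $t>B$, it follows from the claim for $t-1$ if the content of slot $t$ has another label or causes an insertion. In the remaining case, $k$ of the other $B-1$ locations are reserved. These locations were last updated in slots $t-B+1,\ldots,t-1$, so $J(t)=J(t-B)+k$. Since $F(t)\le F(t-B)+k$, the claim follows from the claim for $t-B$.

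Summing over the sub-caches gives $G_n(\pi)\le(\gamma n+B)/2$, as required.
\end{proof}

\section{Conclusions}

The optimal thresholds for proactive caching with content lifetimes are \#P-hard to compute, even for i.i.d.\ inputs. Nevertheless, for Markov-modulated inputs, any fixed fraction below one of the optimal energy saving can be achieved in polynomial time, by sub-caches of constant size that act independently. The worst-case loss from forming these sub-caches is given exactly by \eqref{eq:gamma}.

The exponent in the running time grows as $1/\varepsilon^2$, so only small sub-caches are practical. The hardness proof uses exponentially fine precision and does not rule out a scheme that is also polynomial in $1/\varepsilon$. We leave that question open, together with the removal of the channel assumption from Corollary~\ref{cor:energy}.

\appendices

\section{Proof of Theorem~\ref{thm:hard}}
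\label{app:hard}

Given positive integers $a_1,\ldots,a_m$ and $d$ in binary, it is \#P-hard to compute the number $N$ of subsets of $\{1,\ldots,m\}$ whose weights $a_i$ sum to $d$ (see, e.g., \cite{FH}). We recover $N$ from three caching instances.

\subsection{Encoding the subsets}

Let $r=m+3$, $B=2r+2$ and $\Gamma=2+d+\sum_{i=1}^ma_i$. Add the weights $a_0=1$, $a_{r-2}=\Gamma$ and $a_{r-1}=2\Gamma$, and put $d'=1+d+\Gamma$. A subset of $\{0,\ldots,r-1\}$ of weight $d'$ must contain $r-2$ and omit $r-1$. Exactly $N$ such subsets contain $0$.

Let $Q=2\Gamma\cdot4^r$. Define $\varphi(0)=0$ and
\begin{align*}
\varphi(2g+e)&=2\big(Q^{g+1}+e\,2^{r-g}a_g\big), && 0\le g<r,\ e\in\{0,1\},\ 2g+e\ge1,\\
\varphi(i)&=\varphi(i-1)+2Q^{r+1}, && 2r\le i\le B.
\end{align*}
The function $\varphi$ is strictly increasing and takes even values. For $s=(s_0,\ldots,s_{r-1})\in\{1,\ldots,B\}^r$, put
\[
\Phi(s)=\sum_{j=0}^{r-1}2^j\varphi(s_j),
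\qquad
\alpha_0=2\Big(2^rd'+\sum_{g=0}^{r-1}2^gQ^{g+1}\Big).
\]
Call $s$ \emph{marked} if $\Phi(s)=\alpha_0$.

Since $\alpha_0<2Q^{r+1}$, all entries of a marked vector are less than $2r$. Now compare $\Phi(s)/2$ and $\alpha_0/2$ in base $Q$, where there are no carries. The coefficient of $Q^{g+1}$ in $\Phi(s)/2$ is the sum of $2^j$ over the indices $j$ with $\lfloor s_j/2\rfloor=g$. By uniqueness of binary expansions, $s$ is marked if and only if $s_j=2j+e_j$ with $e_j\in\{0,1\}$ and $\sum_je_ja_j=d'$. Since $s_0\ge1$ forces $e_0=1$, there are exactly $N$ marked vectors. Each satisfies
\begin{equation}
s_0=1,\qquad s_j-s_{j-1}\in\{1,2,3\},\qquad s_{r-1}-s_{r-2}=1,\qquad s_{r-1}<B .
\label{eq:marked}
\end{equation}

\subsection{The caching instances}

Let $\lambda>0$ be small. In this appendix, $O(\cdot)$ hides factors that do not depend on $\lambda$ and are at most $2^{P}$, where $P$ is a fixed polynomial in the length of the subset-sum instance. All requirements below that $\lambda$ be small are therefore met by $\lambda=2^{-P'}$, for a larger polynomial $P'$.

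Take $p_a=1/2$, capacity $B$, and lifetime $K=r+2$ for all contents. The batch size $M\in\{0,\ldots,B\}$ has the law
\[
\Prob[M>B-i]=\lambda\varphi(i),\qquad 0\le i\le B .
\]
Thus $\Prob[M>0]=\lambda\varphi(B)$, and each of the sizes $1,2,3$ has probability $2\chi$, where $\chi=\lambda Q^{r+1}$.

Put $\mu=2^{r+2}$, $\omega=\lambda2^{-r-1}$ and $\delta=\lambda^{r+2}$. The channel cost takes three values:
\begin{itemize}
\item the \emph{low} value $\mu-3$, with probability $1/2$;
\item the \emph{middle} value $\mu-2-\omega\alpha$, with probability $\delta$;
\item otherwise a \emph{high} value, chosen so that $\E[C]=\mu$, and hence larger than $\mu$.
\end{itemize}
The three instances have $\alpha\in\{\alpha_0-1,\alpha_0,\alpha_0+1\}$, and $0<\omega\alpha<1$ for small $\lambda$. For a quantity $f$ that depends on $\alpha$, write $\nabla^2f=f(\alpha_0+1)-2f(\alpha_0)+f(\alpha_0-1)$.

\subsection{Reduction to admission control}

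In a slot without access, keeping a cached content of remaining lifetime $l\ge1$ until it expires is worth $v(l)=\mu(1-2^{1-l})$ in expectation. Set $v(0)=0$. Credit each swap with $v(L)-v(l)-C$ when it is made. The expected saving in the rest of a cycle is then the worth of the current cache plus the expected sum of future credits.

We have $v(K)=\mu-2$, $v(K-1)=\mu-4$, and $v(l)\ge\mu/2$ for $l\ge2$. A credit is therefore positive only if $L=K$, $l\le1$ and the cost is not high. Given a canonical policy, perform only its swaps with positive credit, in the same locations. In each location, our content expires no later than that of the given policy, so these swaps earn the same credits as before. Hence it is optimal to download only new contents, and never to evict a content of lifetime at least $2$. We call such downloads \emph{admissions}.

At the end of a slot, let $s_j$ be the number of admissions in the last $j+1$ slots, for $0\le j<r$. These contents block $s_{r-i}$ locations $i$ slots later, where $s_j=0$ for $j<0$. In the next slot, up to $\bar b=\min\{M,B-s_{r-1}\}$ contents can be admitted. Admitting $b$ leads to the state
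\[
s\oplus b=(b,\,s_0+b,\,\ldots,\,s_{r-2}+b).
\]
The optimal expected sum of future credits in the cycle satisfies
\begin{equation}
W(s)=\tfrac12\,\E\Big[\max_{0\le b\le\bar b}\big\{(\mu-2-C)\,b+W(s\oplus b)\big\}\Big].
\label{eq:adm}
\end{equation}
Let $\mathbf 0$ and $\mathbf 1$ be the all-zero and all-one vectors. By \eqref{eq:cycle} and the definition of $\theta^*$,
\begin{equation}
\rho^*=\rhoR-\tfrac12W(\mathbf 0),\qquad \theta^*=\mu-2+W(\mathbf 1)-W(\mathbf 0).
\label{eq:targets}
\end{equation}
The value $\rhoR$ does not depend on $\alpha$.

\subsection{Expansion of the value function}

We have $0\le W\le B\lambda\varphi(B)<1$. The maximizer in \eqref{eq:adm} is therefore $\bar b$ at the low cost and $0$ at the high cost. Let $(S_t)$ be the Markov chain that admits $\bar b$ contents at the low cost and none otherwise, and let $\mathsf P$ be its transition matrix. Let $W_0$ be the value of this rule. Neither $\mathsf P$ nor $W_0$ depends on $\alpha$. Subtracting the equation for $W_0$ from \eqref{eq:adm} gives
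\[
W-W_0=\tfrac12\mathsf P(W-W_0)+\delta\,\mathcal DW,
\]
where
\[
\mathcal DW(s)=\tfrac12\,\E\Big[\max_{0\le b\le\bar b}\big\{\omega\alpha b+W(s\oplus b)-W(s\oplus0)\big\}\Big].
\]
Hence $W-W_0=O(\delta)$. Since $\mathcal D$ is nonexpansive in the supremum norm,
\begin{equation}
W=W_0+\delta\sum_{t\ge0}2^{-t}\,\mathsf P^t\,\mathcal DW_0+O(\delta^2).
\label{eq:perturb}
\end{equation}

The probability that contents are generated both $i$ slots from now and in an earlier future slot is $O(i\lambda^2)$. Consequently,
\[
W_0(s)=\sum_{i\ge1}2^{-i-1}\,\E\big[\min\{M,B-s_{r-i}\}\big]+O(\lambda^2).
\]
For a state with $s_0\ge1$, it follows that
\[
\Delta(s):=\frac{W_0(s-\mathbf 1)-W_0(s)}{\omega}
=\frac1\omega\sum_{i=1}^r2^{-i-1}\lambda\varphi(s_{r-i})+O(\lambda)
=\Phi(s)+O(\lambda).
\]
As $\varphi$ is strictly increasing and integer-valued, $\Delta(s\oplus b)$ is increasing in $b$ for small $\lambda$. Also $(s\oplus b)-\mathbf 1=s\oplus(b-1)$. Writing $x^+=\max\{x,0\}$, we obtain
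\[
\mathcal DW_0(s)=\frac\omega2\,\E\Big[\sum_{b=1}^{\bar b}\big(\alpha-\Delta(s\oplus b)\big)^+\Big].
\]

Now $\nabla^2(\alpha-\Delta)^+=(1-|\alpha_0-\Delta|)^+$. At a marked state this equals $1+O(\lambda)$. At every other state it is \emph{exactly} zero, because $\Phi$ and $\alpha_0$ are even. By \eqref{eq:marked}, only $b=1$ can give a marked state. Thus \eqref{eq:perturb} yields
\begin{equation}
\nabla^2W(s)=\delta\omega\lambda\varphi(B)\big(1+O(\lambda)\big)\Psi(s)+O(\delta^2),
\qquad
\Psi(s)=\sum_{t\ge1}2^{-t}\,\Prob[\mathcal E_t\mid S_0=s].
\label{eq:second}
\end{equation}
Here $\mathcal E_t$ is the event that $S_{t-1}\oplus1$ is marked and the last entry of $S_{t-1}$ is less than $B$.

\subsection{Recovering the count}

The vector $S_{t-1}\oplus1$ is marked exactly when the numbers admitted in slots $t-1,\ldots,t-r+1$ are the $r-1$ successive increments of a marked vector. By \eqref{eq:marked}, these increments lie in $\{1,2,3\}$, and the one in the earliest slot is $1$. If there were no earlier admissions, the cache never fills while they are made. Each prescribed increment then occurs with probability $\chi$.

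Suppose that $S_0=\mathbf 1$, which records one admission in slot $0$ and none before. Then $\mathcal E_t$ is impossible for $t<r-1$. It has probability $N\chi^{r-2}$ for $t=r-1$, and probability $O(\lambda^{r-1})$ for $t\ge r$.

Suppose that $S_0=\mathbf 0$. Then $\mathcal E_t$ is impossible for $t<r$. For $t\ge r$ it has probability $N\chi^{r-1}+O(t\lambda^r)$, where the error accounts for contents generated in slots $1,\ldots,t-r$. Therefore
\[
\Psi(\mathbf 1)=2^{1-r}\chi^{r-2}\big(N+O(\lambda)\big),
\qquad
\Psi(\mathbf 0)=2^{1-r}\chi^{r-1}\big(N+O(\lambda)\big).
\]
Let $\kappa=2^{1-r}\delta\omega\lambda\varphi(B)\chi^{r-2}$. Our choice of $\delta$ gives $\delta^2=\kappa\chi\,O(\lambda)$. Combining \eqref{eq:targets} and \eqref{eq:second},
\[
\frac{\nabla^2\theta^*}{\kappa}=N+O(\lambda),
\qquad
-\frac{2\,\nabla^2\rho^*}{\kappa\chi}=N+O(\lambda).
\]
Choose $\lambda$ so that both errors are less than $1/4$. The three instances and the normalizing factors have polynomial length. Polynomially many digits of $\theta^*$, or of $\rho^*$, in the three instances therefore determine $N$. An algorithm that returns an optimal action for a given state and channel cost yields these digits of $\theta^*$ by bisection.

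Finally, add to each $C_t$ an independent variable that is uniform on $[-\eta,\eta]$, with $0<\eta<1$. The new cost is positive, has a piecewise constant density, and has the same mean. In the optimality equation of the original cycle problem, at most $B$ contents are downloaded per slot and the discount factor is $1/2$. Every continuation value therefore changes by at most $B\eta$, so $\rho^*$ and $\theta^*$ change by at most $2B\eta$. Taking $\eta=\kappa\chi\lambda$ preserves the last display, which proves the theorem for such densities as well. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{SGG18} S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``A reinforcement-learning approach to proactive caching in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~36, no.~6, 2018; arXiv:1712.07084.

\bibitem{SGG17} S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``Energy-efficient wireless content delivery with proactive caching,'' arXiv:1702.06382, 2017.

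\bibitem{Mupp} L.~S. Muppirisetty, J.~Tadrous, A.~Eryilmaz, and H.~Wymeersch, ``Proactive resource allocation with predictable channel statistics,'' arXiv:1806.05005, 2018.

\bibitem{Lv} B.~Lv, R.~Wang, Y.~Cui, Y.~Gong, and H.~Tan, ``Joint optimization of file placement and delivery in cache-assisted wireless networks with limited lifetime and cache space,'' arXiv:2001.02557, 2020.

\bibitem{Sadeghi} A.~Sadeghi, F.~Sheikholeslami, A.~G. Marques, and G.~B. Giannakis, ``Reinforcement learning for adaptive caching with dynamic storage pricing,'' arXiv:1812.08593, 2018.

\bibitem{LPR} C.~Lund, S.~Phillips, and N.~Reingold, ``Paging against a distribution and IP networking,'' \emph{J. Comput. Syst. Sci.}, vol.~58, 1999.

\bibitem{PV} C.~Pabbaraju and A.~Vakilian, ``New and improved bounds for Markov paging,'' arXiv:2502.05511, 2025.

\bibitem{CT} C.~Coester and A.~Tudose, ``Markov metrical task systems,'' arXiv:2611.37867, 2026.

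\bibitem{CCG} S.~Cetin, Y.~Chen, and D.~A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.

\bibitem{ZJ} J.~Zhang and P.~Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.

\bibitem{LR} R.~Levi and A.~Radovanovi\'c, ``Provably near-optimal LP-based policies for revenue management in systems with reusable resources,'' \emph{Oper. Res.}, vol.~58, 2010.

\bibitem{FNS} Y.~Feng, R.~Niazadeh, and A.~Saberi, ``Near-optimal Bayesian online assortment of reusable resources,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2022.

\bibitem{BZ} D.~B. Brown and J.~Zhang, ``Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality,'' \emph{Oper. Res.}, vol.~70, 2022.

\bibitem{Bender} M.~A. Bender, R.~Das, M.~Farach-Colton, and G.~Tagliavini, ``An associativity threshold phenomenon in set-associative caches,'' in \emph{Proc. ACM SPAA}, 2023.

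\bibitem{AQ} E.~Anand and G.~Qu, ``Efficient reinforcement learning for global decision making in the presence of local agents at scale,'' preprint, 2024.

\bibitem{Kelly} F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{Alaei} S.~Alaei, ``Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers,'' \emph{SIAM J. Comput.}, vol.~43, 2014.

\bibitem{ANN} M.~R. Aminian, R.~Niazadeh, and P.~Nuti, ``Stationary online contention resolution schemes,'' preprint, 2026.

\bibitem{DS} M.~Dyer and L.~Stougie, ``Computational complexity of stochastic programming problems,'' \emph{Math. Program.}, vol.~106, 2006.

\bibitem{Halman} N.~Halman, D.~Klabjan, M.~Mostagir, J.~Orlin, and D.~Simchi-Levi, ``A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand,'' \emph{Math. Oper. Res.}, vol.~34, 2009.

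\bibitem{FH} P.~Faliszewski and L.~Hemaspaandra, ``The complexity of power-index comparison,'' \emph{Theoret. Comput. Sci.}, vol.~410, 2009.

\end{thebibliography}

\end{document}
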